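# Local Asymptotics of Multivariate P-splines: When the Number of Knots Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate P-spline is asymptotically a kernel estimator, and its number of knots is irrelevant once it is large. This paper derives the local limit distribution of tensor-product P-splines, fitted to scattered data without binning, for every dimension $d$, degree $p$ and penalty order $m$. The univariate principle survives if $d<2m$ and fails if $d\ge 2m$. For $2m\le d<4m$ there is still an equivalent kernel, but beyond a sharp threshold additional knots *widen* its bandwidth. The knots can then replace the penalty: P-splines that interpolate the noisy data can be asymptotically normal at the optimal rate. For $d=4m$ the variance acquires a logarithmic factor. For $d>4m$ the limit is normal, a Poisson sum, or stable with index $d/(d-2m)$, according as the number of coefficients is of smaller, equal or larger order than the sample size.

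## 1. Introduction

Consider the regression model
$$y_i=\mu(x_i)+\sigma(x_i)\epsilon_i,\qquad x_i\in[0,1]^d,\quad i=1,\dots,n.$$
Divide each axis into $K$ equal intervals. Let $N_p$ be the B-spline of degree $p\ge0$ with knots $0,\dots,p+1$. For $k\in\mathbb Z^d$ and $\zeta\in\mathbb R^d$ put $b_k(\zeta)=\prod_jN_p(\zeta_j-k_j)$, and let $b(\zeta)$ be the vector of these values. For an array $\theta$ write $\theta(\zeta)=\sum_k\theta_kb_k(\zeta)$.

The tensor-product P-spline (Eilers and Marx, 1996, 2003) is $\hat\mu(x)=\hat\theta(Kx)$, where $\hat\theta$ is indexed by $I=\{-p,\dots,K-1\}^d$ and minimizes
$$\sum_{i=1}^n\{y_i-\theta(Kx_i)\}^2+\lambda J(\theta),\qquad J(\theta)=\sum_{j=1}^d\|\Delta_j^m\theta\|^2=\theta^TP\theta. \tag{1.1}$$
Here $m\geq1$, $\Delta_j$ is the difference operator in coordinate $j$, and all differences lying within $I$ are used. For $\lambda=0$, we take $\hat\theta$ to minimize $J$ among the arrays that interpolate the data.

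If $\theta$ samples a smooth function, $J(\theta)$ is about $K^{d-2m}$ times the sum of its integrated squared $m$th derivatives along the axes. Univariate theory therefore suggests that $K$ and $\lambda$ act only through the *nominal bandwidth*
$$h_0=(\lambda K^{d-2m}/n)^{1/(2m)}, \tag{1.2}$$
provided that $K$ grows quickly. We determine when this is true and what happens otherwise.

## 2. Review of Theoretical Study

Silverman (1984) introduced equivalent kernels for smoothing splines. Li and Ruppert (2008) found them for P-splines of low degree and order. Wang *et al.* (2011) and Xiao *et al.* (2012) treated general $p$ and $m$. The latter paper, our starting point, confirmed for $d=1$ the conjecture that all sufficiently fast growth rates of $K$ give the same limit. It dealt with scattered data by binning. Claeskens *et al.* (2009) and Schwarz and Krivobokova (2016) described the passage from few knots to many.

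Less is known for $d>1$. Xiao *et al.* (2013) proved a central limit theorem for the sandwich smoother, which uses gridded or binned data and a different penalty that makes the smoother factorize. Xiao (2019) obtained global rates for bivariate penalized splines, and local limits when the knots are few. Huang and Su (2021) gave global rates for penalized tensor-product splines. We know of no earlier local limit theorem for (1.1) with $d>1$ and many knots.

The mechanisms behind our results have precedents in other subjects. Laplacian penalties on fine graphs produce spikes at the data (Nadler *et al.*, 2009; Calder *et al.*, 2023), and dimension four is critical in the risk bounds of Green *et al.* (2021). Many small obstacles act like a potential proportional to their capacity (Kac, 1974; Rauch and Taylor, 1975; Cioranescu and Murat, 1997), and Figari *et al.* (1985) found Gaussian fluctuations in that problem for the three-dimensional Laplacian. Our approximate solution adapts the correctors of this literature, and our exponential weights follow Combes and Thomas (1973). Stable laws for sums of power-law fields go back to Holtsmark; see Chandrasekhar (1943).

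It is also known that many weak features can act as a ridge penalty (Bartlett *et al.*, 2020), and that specially constructed interpolators can attain optimal rates (Belkin *et al.*, 2019; Haas *et al.*, 2023). By contrast, interpolation with minimal Sobolev norm is inconsistent in the settings of Buchholz (2022) and Karhadkar *et al.* (2026). Here we obtain exact local distributions for a standard estimator, from ordinary smoothing to interpolation.

Section 3 states the main results, which are proved in Sections 4 and 5. Section 6 draws the consequences for the number of knots. Sections 7 and 8 contain examples and discussion, and Section 9 collects the lemmas.

## 3. Main Results

The integers $d,m,p$ are fixed, while $K$ and $\lambda$ depend on $n$. Let $\nu=n/K^d$ be the mean number of observations per knot cell, and put
$$\Omega(\xi)=\sum_{j=1}^d\{2\sin(\xi_j/2)\}^{2m},\qquad \gamma=\left\{\frac{\Gamma(1+1/(2m))}{\pi}\right\}^d.$$

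**Definition 3.1.** Let $\Theta_T(\zeta)=(2\pi)^{-d}\int_{\mathbb R^d}\exp(-T\sum_j\xi_j^{2m}+\imath\zeta\cdot\xi)\,d\xi$. For $\zeta\ne0$ define
$$H(\zeta)=\int_0^\infty e^{-T}\Theta_T(\zeta)\,dT,\qquad \Phi(\zeta)=\int_0^\infty\Theta_T(\zeta)\,dT,$$
the second only when $d>2m$.

The kernel $H$ has Fourier transform $(1+\sum_j\xi_j^{2m})^{-1}$. For $d=1$ it is the kernel $H_m$ of Xiao *et al.* (2012). The function $\Phi$ has Fourier transform $(\sum_j\xi_j^{2m})^{-1}$ and is homogeneous of degree $2m-d$.

**Definition 3.2.** For $d>2m$ let
$$G(\zeta,\zeta')=\sum_{k,l}b_k(\zeta)b_l(\zeta')\,(2\pi)^{-d}\int_{[-\pi,\pi]^d}\frac{e^{\imath(k-l)\cdot\xi}}{\Omega(\xi)}\,d\xi .$$
Define
$$g(\zeta)=\begin{cases}0,&d<2m,\\ \gamma\max\{0,\log(K^d/n)\},&d=2m,\\ G(\zeta,\zeta),&d>2m,\end{cases}$$
and
$$t(\zeta)=\frac1{\lambda+g(\zeta)},\qquad \tau=\int_{[0,1]^d}t,\qquad \kappa=\tau^{-2}\int_{[0,1]^d}t^2 .$$
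The *effective bandwidth* is
$$h=\{K^{d-2m}/(n\tau)\}^{1/(2m)}. \tag{3.1}$$

For $d>2m$, the function $g$ does not depend on $n$, has period one in each coordinate, and lies between two positive constants. If $\lambda>0$, then $h^{2m}=h_0^{2m}/(\lambda\tau)$. Thus $h\ge h_0$, with equality when $d<2m$.

Fix $x\in(0,1)^d$. With $f$ the design density, put
$$h_x=hf(x)^{-1/(2m)},\qquad \beta(x)=\frac{(-1)^{m+1}}{f(x)}\sum_{j=1}^d\partial_j^{2m}\mu(x).$$

**Proposition 3.1.** *Suppose that the following hold.*

1. *The $x_i$ are i.i.d. with a continuous positive density $f$ on $[0,1]^d$. The $\epsilon_i$ are i.i.d., independent of the design, with mean zero and variance one.*
2. *The function $\sigma$ is continuous and positive. The function $\mu$ is bounded and measurable, and is $2m$ times continuously differentiable near $x$.*
3. *$h\to0$, $\liminf nh^d/\log n>0$ and $Kh\ge(\log n)^2$.*
4. *If $2m\le d<4m$, then $\lambda\ge1/(Kh)$. If $d\ge4m$, then $\liminf\lambda>0$. Both requirements may be dropped, and $\lambda=0$ is allowed, if $d\geq 2m$ and $K^d\ge n^{2+\delta_0}$ for some $\delta_0>0$.*

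*Then, with probability tending to one, $\hat\theta$ exists and is unique, and $\hat\mu(x)=\sum_iw_iy_i$ with weights depending only on the design. If $d<4m$,*
$$\sum_{i=1}^n\left\{w_i-\frac{t(Kx_i)}{\tau}\,\frac{1}{nf(x)h_x^d}H\Big(\frac{x_i-x}{h_x}\Big)\right\}^2=o_p\{(nh^d)^{-1}\},$$
$$\sum_{i=1}^nw_i\mu(x_i)-\mu(x)=\beta(x)h^{2m}+o_p(h^{2m})+O_p(K^{-p-1}).$$

The limit theorems use one more condition, which limits the two sources of bias.

5. *$nh^{4m+d}=O(1)$ and $nh^d=o(K^{2p+2})$.*

**Theorem 3.1.** *Under Conditions 1–5, if $d<4m$,*
$$(nh^d/\kappa)^{1/2}\{\hat\mu(x)-\mu(x)-\beta(x)h^{2m}\}\Rightarrow N\{0,V(x)\},$$
*where*
$$V(x)=\sigma^2(x)f(x)^{d/(2m)-1}\,\gamma\,\Gamma\{2-d/(2m)\}.$$

**Remark 3.1.** Taking $h\asymp n^{-1/(4m+d)}$ gives the rate $n^{-2m/(4m+d)}$, which is optimal (Stone, 1980). If $d>2m$ and $\lambda$ is bounded, then $h^{2m}\asymp K^{d-2m}/n$, so more knots mean more smoothing.

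**Theorem 3.2.** *Assume Conditions 1–5. Let $\phi$ be the characteristic function of $\epsilon_1$, and let $\Xi=h\min(K,n^{1/d})$. In (b) and (c), suppose that the fractional part of $Kx$ converges to $z_0\in[0,1)^d$.*

*(a) If $d=4m$,*
$$\Big(\frac{nh^d}{\kappa\log\Xi}\Big)^{1/2}\{\hat\mu(x)-\mu(x)\}\Rightarrow N\{0,\,2m\gamma\,\sigma^2(x)f(x)\}.$$

*(b) If $d>4m$ and $\nu\to\infty$,*
$$\lambda\nu^{-1/2}\{\hat\mu(x)-\mu(x)\}\Rightarrow N\Big\{0,\ \sigma^2(x)f(x)\int_{\mathbb R^d} G(z_0,\zeta)^2d\zeta\Big\}.$$

*(c) If $d>4m$ and $\nu\to\nu_0\in(0,\infty)$, then $\lambda\{\hat\mu(x)-\mu(x)\}$ converges in distribution to the non-normal law with characteristic function*
$$s\mapsto\exp\Big(\nu_0f(x)\int_{\mathbb R^d}[\phi\{s\sigma(x)G(z_0,\zeta)\}-1]\,d\zeta\Big).$$

*(d) Suppose $d>4m$, $\nu\to0$, and $\lambda$ has a limit in $[0,\infty]$. Let $t^*=\lim t/\tau$. Then $\tau^{-1}\nu^{2m/d-1}\{\hat\mu(x)-\mu(x)\}$ converges in distribution to the law with characteristic function*
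$$s\mapsto\exp\Big(f(x)\int_{\mathbb R^d}\int_{[0,1]^d}[\phi\{s\sigma(x)t^*(\zeta')\Phi(\zeta)\}-1]\,d\zeta'\,d\zeta\Big).$$
*This law is nondegenerate and stable with index $d/(d-2m)\in(1,2)$.*

**Remark 3.2.** The limit in (d) has infinite variance even when the errors are normal.

**Remark 3.3.** In both theorems the stochastic error has order
$$a_n=A_n(nh^d)^{-1/2},\qquad A_n^2=\begin{cases}1,&d<4m,\\ \log\Xi,&d=4m,\\ \Xi^{d-4m},&d>4m.\end{cases}$$

## 4. Preliminary Derivation

Conditions 1–4 are assumed in Sections 4, 5 and 9, and $n$ is large. The letters $c,C$ denote positive constants independent of $n$. It suffices to show that every subsequence has a further subsequence along which our assertions hold, so we pass to subsequences freely.

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$, and $\|\cdot\|$, $\|\cdot\|_1$ for the $\ell_2$ and $\ell_1$ norms of arrays. Distances are measured in knot spacings:
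$$z=Kx,\quad z_i=Kx_i,\quad L=Kh,\quad \ell=Kh_x,\quad s_0=\max(1,\nu^{-1/d}).$$
Then $\Xi=L/s_0\to\infty$. Let $M(s)$ equal $s^{2m-d}$, $\log(2s)$ or $1$ according as $d<2m$, $d=2m$ or $d>2m$. The definitions give
$$\nu\tau=L^{-2m},\qquad nh^d=\nu L^d=L^{d-2m}/\tau,\qquad \lambda\tau\le1,\qquad c\tau\le t\le C\tau, \tag{4.1}$$
$$\tau\nu s_0^dM(s_0)\le C. \tag{4.2}$$
Indeed, the left side of (4.2) is $L^{-2m}M(1)$ if $\nu\ge1$, and $\tau M(s_0)$ otherwise. To bound the latter, use $s_0\le L$ if $d<2m$, use $\tau^{-1}=nh^d\ge\gamma d\log s_0$ if $d=2m$, and use $g\ge c$ if $d>2m$. In particular, $\tau\le C$.

For arrays on $I$, define
$$\|\theta\|_E^2=J(\theta)+L^{-2m}\|\theta\|^2,\qquad \|r\|_*=\sup_{\theta\ne0} r^T\theta/\|\theta\|_E .$$
Let $P_\infty$ be the penalty operator on $\mathbb Z^d$. It is a convolution with Fourier symbol $\Omega$. Put
$$G_R=(P_\infty+R^{-2m})^{-1},\qquad G_R(\zeta,\zeta')=b(\zeta)^TG_Rb(\zeta').$$
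On $\mathbb Z^d$ the corresponding dual norm is
$$\|r\|_{**}^2=r^TG_Lr=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\frac{|\hat r(\xi)|^2}{\Omega(\xi)+L^{-2m}}\,d\xi .$$
Lemma 9.1(b), applied on overlapping boxes of side comparable to $L$, gives on either index set
$$\|\Delta_j^l\theta\|\le CL^{m-l}\|\theta\|_E,\qquad 0\le l\le m. \tag{4.3}$$

Let $B$ be the matrix with rows $b(z_i)^T$. The minimizer of (1.1) is characterized by $P\hat\theta+B^Te=0$ and $B\hat\theta-\lambda e=y$ for some $e\in\mathbb R^n$. This includes the case $\lambda=0$. The system is symmetric. Whenever it is nonsingular, it follows that $\hat\mu(x)=w^Ty$, where
$$Pu+B^Tw=b(z),\qquad Bu-\lambda w=0. \tag{4.4}$$
We show that (4.4) is stable, and then solve it approximately. A function $\psi$ on $\mathbb R^d$ acts on arrays by $(\psi\theta)_k=\psi(k)\theta_k$, and on $\mathbb R^n$ by $(\psi e)_i=\psi(z_i)e_i$.

### 4.1 Derivation of a stability bound

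We may assume that either $\lambda\tau\ge c$ or $\lambda\tau\to0$. In the first case, put $\Lambda_i=1/\tau$ for all $i$.

In the second case $d\ge2m$ and $\tau^{-1}\asymp M(L)$. For $d>2m$ this holds because $\lambda\to0$. For $d=2m$ it follows from $\tau^{-1}\sim\gamma\log(1/\nu)$ and $L^d=1/(\nu\tau)$. Hence $\nu\le CL^{-2m}\log L$. Fix a small $\delta_1>0$, and call $z_i$ *isolated* if $|z_i-z_j|>L^{\delta_1}$ for all $j\ne i$. Put $\Lambda_i=1/\tau$ for isolated points and $\Lambda_i=\lambda$ for the others. Condition 4 leaves two possibilities.

- If $K^d\ge n^{2+\delta_0}$, the expected number of non-isolated points is at most $Cn^2K^{-d(1-\delta_1)}\to0$.
- Otherwise $d<4m$ and $\lambda\ge1/L$. The expected number of non-isolated points within $L^{1+\delta_1}$ of $z$ is at most $C\nu^2L^{d+2d\delta_1}\to0$.

So in all cases, with probability tending to one,
$$\frac{c}{L\log L}\le\tau\Lambda_i\le1\ \text{ for all } i,\qquad \tau\Lambda_i=1\ \text{ if } |z_i-z|\le L^{1+\delta_1}. \tag{4.5}$$

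When $\lambda\tau\to0$, we attach an array $\chi_i$ to each isolated point. If $d>2m$, it is the indicator of $|k-z_i|\le p+1$. If $d=2m$, its $k$th entry is $\chi_0(\log\|k-z_i\|/\log L)$, where $\chi_0$ is smooth, equals one on $[-\infty,\delta_1/4]$, and vanishes on $[\delta_1/2,\infty)$. The $m$th differences of the latter array are $O\{(1+|k-z_i|)^{-m}/\log L\}$, so its squared $E$-norm is $O(1/\log L)$. In both cases the supports are far apart. Thus, for any coefficients $e_i$,
$$\chi_i(z_j)=1_{\{i=j\}}\quad(1\le j\le n),\qquad \Big\|\sum_{\rm isolated}e_i\chi_i\Big\|_E^2\le C\tau\sum_{\rm isolated}e_i^2. \tag{4.6}$$

Define
$$\mathcal N(v,e)^2=\|v\|_E^2+\sum_i\Lambda_ie_i^2,\qquad \mathcal N_*(r,q)^2=\|r\|_*^2+\sum_i\Lambda_i^{-1}q_i^2.$$

**Proposition 4.1.** *There are $c,C>0$ such that the following holds with probability tending to one. Let $\omega(\zeta)=\exp\{\eta\cdot(\zeta-z)\}$ with $|\eta|\le c/L$. If $r=Pv+B^Te$ and $q=Bv-\lambda e$, then*
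$$\mathcal N(\omega v,\omega e)\le C\mathcal N_*(\omega r,\omega q).$$
*In particular, (4.4) is nonsingular.*

*Proof of Proposition 4.1:* Work on the events of (4.5) and Lemma 9.2. First take $\eta=0$. We have
$$J(v)+\lambda\|e\|^2=r^Tv-q^Te\le\mathcal N\mathcal N_* .$$
Lemma 9.2(a), with $Bv=\lambda e+q$ and $\lambda\tau\le1$, then gives
$$\|v\|_E^2+\lambda\|e\|^2\le C(\mathcal N\mathcal N_*+\mathcal N_*^2). \tag{4.7}$$
If $\lambda\tau\to0$, put $\theta=\sum_{\rm isolated}e_i\chi_i$. By (4.6),
$$\sum_{\rm isolated}e_i^2=r^T\theta-v^TP\theta\le(\|r\|_*+\|v\|_E)\Big(C\tau\sum_{\rm isolated}e_i^2\Big)^{1/2}.$$
Hence $\tau^{-1}\sum_{\rm isolated}e_i^2$ also obeys the bound (4.7). In either case $\mathcal N^2\le C(\mathcal N\mathcal N_*+\mathcal N_*^2)$, so $\mathcal N\le C\mathcal N_*$.

For general $\eta$, put $v'=\omega v$ and $e'=\omega e$. Then
$$\omega r=(\omega P\omega^{-1})v'+(\omega B^T\omega^{-1})e',\qquad \omega q=(\omega B\omega^{-1})v'-\lambda e'.$$
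Since $\omega^{-1}\Delta_j\omega=e^{\eta_j}\Delta_j+e^{\eta_j}-1$, (4.3) gives
$$|\theta^T(\omega P\omega^{-1}-P)v'|\le CL|\eta|\,\|\theta\|_E\|v'\|_E .$$
Conjugation multiplies each nonzero entry of $B$ by $1+O(|\eta|)$. By Lemma 9.2(b) and (4.5), the pair $(Pv'+B^Te',\,Bv'-\lambda e')$ therefore differs from $(\omega r,\omega q)$, in the norm $\mathcal N_*$, by at most
$$C|\eta|\{L+(L\log L\,\log n)^{1/2}\}\,\mathcal N(v',e')\le CL|\eta|\,\mathcal N(v',e').$$
The last step uses $\log n\le L^{1/2}$. Apply the case $\eta=0$ to $(v',e')$, and absorb this term when $L|\eta|$ is small. ∎

### 4.2 Derivation of the weights

Put
$$U=G_\ell b(z),\qquad w_i^*=t(z_i)U(z_i),\qquad \psi_\delta(\zeta)=\exp(\delta|\zeta-z|/L).$$
The motivation is that $u(z_i)$ should equal $U(z_i)$ minus the contribution $g(z_i)w_i$ of the $i$th point itself. The second equation of (4.4) then gives $w_i=w_i^*$. Replacing $B^Tw$ in the first equation by its approximate mean $\nu f(x)\tau U=\ell^{-2m}U$ gives the equation for $U$.

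**Proposition 4.2.** *In every dimension, for some $\delta>0$,*
$$\|\psi_\delta(w-w^*)\|=o_p(a_n),\qquad \|u-U\|_1=o_p(A_nL^{2m}).$$

*Proof of Proposition 4.2:* Take $\delta$ small and write $\psi=\psi_{4\delta}$. Let $\omega$ be any of the $2d$ weights of Proposition 4.1 for which $\eta$ is $\pm2\delta/L$ times a coordinate vector. Their pointwise maximum is $\psi_{2\delta}$.

*Step 1: truncation.* Let $D_0$ equal $L^{4m-d}$, $\log L$ or $1$ according as $d<4m$, $d=4m$ or $d>4m$. We may assume that $\nu\to0$ or $\nu\ge c$.

If $d>4m$ and $\nu\to0$, fix $\delta_2\in(0,1)$, and put $\rho=\delta_2s_0$ and $D=\rho^{4m-d}$. Let $\mathcal A$ be the event that no $z_i$ is within $\rho+p+1$ of $z$. Then $\Pr(\mathcal A^c)\le C\delta_2^d+o(1)$. In all other cases put $\rho=0$ and $D=D_0$, and let $\mathcal A$ be the sure event. Since $\delta_2$ is arbitrary, it suffices to work on $\mathcal A$ with $\delta_2$ fixed. Expectations below are unconditional.

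Let $4c_0$ be the distance from $x$ to the boundary of the cube, and set
$$W_k=U_k1_{\{\rho\le|k-z|\le c_0K\}}.$$
Lemma 9.3 and (4.1) give
$$\|\psi W\|^2\le CD,\qquad L^{4m-d}\le D,\qquad \tau L^{-2m}D=O(a_n^2). \tag{4.8}$$
For $d=4m$, the last bound uses $\Xi\ge cL^{1/2}$, which follows from $nh^d\ge cL^{2m}$. Also, for $A\geq 1$, the indices with $|k-z|>AL$ contribute at most $Ce^{-cA}D$ to $\|\psi W\|^2$.

*Step 2: an approximate solution.* Put $R=L/\log n$ and $S=R^{-2m}G_R$. Let $\chi$ be a cutoff equal to one for $|k-z|\le2c_0K$ and zero for $|k-z|\ge3c_0K$, with $l$th differences $O(K^{-l})$. Define
$$w_i^0=t(z_i)W(z_i),\qquad F=B^Tw^0,\qquad \tilde u=U-G_RF,\qquad u^0=\chi\tilde u .$$
Note that $\mathrm E\|w^0\|_1\le C\nu\tau\|U\|_1\le C$. We have
$$P_\infty\tilde u+F=b(z)+SF-\ell^{-2m}U,\qquad W(z_i)=\{\lambda+g(z_i)\}w_i^0 .$$
So the residuals $r=Pu^0+B^Tw^0-b(z)$ and $q=Bu^0-\lambda w^0$ are
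$$r=\chi(SF-\ell^{-2m}W)-\ell^{-2m}U1_{\{|k-z|<\rho\}}+r', \tag{4.9}$$
$$q_i=\{g(z_i)-G_R(z_i,z_i)\}w_i^0-\sum_{j\ne i}G_R(z_i,z_j)w_j^0+q_i', \tag{4.10}$$
where
$$r'=P_\infty(\chi\tilde u)-\chi P_\infty\tilde u-\chi\ell^{-2m}U1_{\{|k-z|>c_0K\}},\qquad q'=B\{U-W+(\chi-1)\tilde u\}.$$
We shall prove that
$$\|\omega r\|_*^2+\tau\|\psi q\|^2=o_p(L^{-2m}D). \tag{4.11}$$

On $\mathcal A$, the terms $r'$ and $q'$ involve $G_\ell$ and $G_R$ only at distances of at least $cK$. Lemma 9.3(b) and $\|w^0\|_1=O_p(1)$ give
$$\max_k|r_k'|=O_p(L^{-d}e^{-c/h}),\qquad \max_i|q_i'|=O_p(L^{2m-d}e^{-c/h}).$$
Now $\|\cdot\|_*\le L^m\|\cdot\|$, $\tau n=L^{d-2m}h^{-d}$, and $\psi\le Ce^{4\delta/h}$ on the domain. For small $\delta$, these terms therefore contribute $O_p(L^{2m-d}h^{-d}e^{-c/h})$ to (4.11). This is negligible by (4.8).

*Step 3: the residual $r$.* By (4.3), $\|\chi\theta\|_E\le C\|\theta\|_E$. Hence $\|\chi a\|_*\le C\|a\|_{**}$ for arrays $a$ on $\mathbb Z^d$, and it suffices to estimate the norm $\|\cdot\|_{**}$.

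The second term of (4.9) occurs only if $\rho>0$. In that case $\|U\|\le C$ and $\rho\to\infty$. By Lemma 9.3(a), the restriction of $G_L$ to $|k-z|<\rho$ has absolute row sums $O(\rho^{2m})$. The contribution of this term to (4.11) is thus $O(L^{-4m}\rho^{2m})$. Its ratio to $L^{-2m}D$ is $O(\nu\tau\rho^{d-2m})=O(\rho^{-2m})\to0$.

For the first term, write
$$SF-\ell^{-2m}W=S(F-\mathrm EF)+S(\mathrm EF-\ell^{-2m}W)+\ell^{-2m}(S-1)W. \tag{4.12}$$
The operator $\omega S\omega^{-1}$ has symbol $\hat S_\omega(\xi)=\{1+R^{2m}\Omega(\xi+\imath\eta)\}^{-1}$. By (9.1) and $R/L\to0$,
$$|\hat S_\omega|\le\frac{C}{1+R^{2m}\Omega},\qquad |\hat S_\omega-1|^2\le CR^{2m}(\Omega+L^{-2m}). \tag{4.13}$$

The array $F$ is a sum of independent terms $w_i^0b(z_i)$, and the Fourier transform of $\omega b(z_i)$ is bounded by $C\psi(z_i)$. Therefore
$$\mathrm E\|\omega S(F-\mathrm EF)\|_{**}^2\le C\nu\tau^2D\int_{[-\pi,\pi]^d}\frac{d\xi}{(\Omega+L^{-2m})(1+R^{2m}\Omega)^2},$$
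which is $o(L^{-2m}D)$ by Lemma 9.4. By (4.13), the third term of (4.12) contributes $O(L^{-4m}R^{2m}D)=o(L^{-2m}D)$.

For the middle term, periodicity of $t$ and $\sum_kb_k=1$ give $\int tb_k=\tau$. Thus, for any array $\theta$,
$$(\mathrm EF-\ell^{-2m}W)^T(\omega\theta)=\nu\sum_kW_k\int t(\zeta)b_k(\zeta)\big\{f(\zeta/K)(\omega\theta)(\zeta)-f(x)(\omega\theta)_k\big\}\,d\zeta .$$
Let $o_k$ be the supremum of $|f(\zeta/K)-f(x)|$ over the support of $b_k$. On that support, the expression in braces is bounded by
$$C\psi(k)\Big\{(o_k+L^{-1})|\theta_k|+\sum_j\sum_{|l-k|\le p+1}|(\Delta_j\theta)_l|\Big\}.$$
Continuity of $f$ and the tail bound in Step 1 show that $\sum_ko_k^2\psi(k)^2W_k^2=o(D)$. By the Cauchy–Schwarz inequality and (4.3), the inner product above is $o(L^{-m}D^{1/2})\|\theta\|_E$. Since $\hat S_\omega$ is bounded, the middle term also contributes $o(L^{-2m}D)$.

*Step 4: the residual $q$.* We have $\mathrm E\|\psi w^0\|^2\le C\nu\tau^2D$. By Lemma 9.4, the first term of (4.10) contributes $o_p(\nu\tau D)=o_p(L^{-2m}D)$ to (4.11).

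Given $z_i=\zeta$, the sum over $j\ne i$ has second moment at most
$$C\nu\tau^2\int G_R(\zeta,\zeta')^2W(\zeta')^2d\zeta'+C\Big\{\nu\tau\int|G_R(\zeta,\zeta')W(\zeta')|\,d\zeta'\Big\}^2 .$$
Multiply by $C\tau\nu\psi(\zeta)^2$ and integrate over $\zeta$. Use $\psi(\zeta)\le\psi(\zeta')e^{4\delta|\zeta-\zeta'|/L}$, Young's convolution inequality and Lemma 9.3(a). The expected contribution of this sum to (4.11) is then at most
$$CL^{-2m}D\,\{\nu\tau^2D_0+(R/L)^{4m}\}.$$
Here $\nu\tau^2D_0$ equals $(nh^d)^{-1}$ if $d<4m$, and is $O(L^{-2m}\log L)$ otherwise. This proves (4.11).

*Step 5: conclusion.* By (4.5), $(\tau\Lambda_i)^{-1}\le\psi_\delta(z_i)^2$ for all $i$. Hence $\mathcal N_*(\omega r,\omega q)^2=o_p(L^{-2m}D)$. Apply Proposition 4.1 to $(u^0-u,w^0-w)$, sum over the $2d$ weights, and use the same inequality for $\Lambda_i$ again. This gives
$$L^{-2m}\|\psi_\delta(u^0-u)\|^2+\tau^{-1}\|\psi_\delta(w^0-w)\|^2=o_p(L^{-2m}D)=o_p(a_n^2/\tau).$$
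On $\mathcal A$, Lemma 9.3(b) gives $\|\psi_\delta(w^0-w^*)\|^2\le Ch^{-d}e^{-c/h}/(nh^d)$. The first assertion follows.

For the second, the Cauchy–Schwarz inequality and (4.1) give
$$\|u^0-u\|_1\le CL^{d/2}\|\psi_\delta(u^0-u)\|=o_p(A_nL^{2m}).$$
Finally,
$$\|u^0-U\|_1\le\|(1-\chi)U\|_1+CR^{2m}\|w^0\|_1=o_p(L^{2m}). \qquad ∎$$

## 5. Derivation of Asymptotics

### 5.1 The Bias and the Equivalent Kernel

**Proposition 5.1.** *In every dimension,*
$$\sum_iw_i\mu(x_i)-\mu(x)=\beta(x)h^{2m}+o_p(A_nh^{2m})+O_p(A_nK^{-p-1}).$$

*Proof of Proposition 5.1:* We have $\mathrm E\|\psi_{\delta/2}w^*\|_1\le C$ and $\mathrm E\sum_i\psi_{\delta/2}(z_i)^{-2}\le Cnh^d$. Proposition 4.2 and the Cauchy–Schwarz inequality give $\|\psi_{\delta/2}w\|_1=O_p(A_n)$. A bounded function vanishing near $x$ therefore contributes $O_p(A_ne^{-c/h})$ to the bias. So we may assume that $\mu$ is of class $C^{2m}$ with compact support in $(0,1)^d$.

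We use a standard quasi-interpolant. The map sending a polynomial $\pi$ of degree at most $p$ to $\sum_k\pi(k)b_k$ is a convolution on such polynomials that preserves leading terms. Its inverse is thus a finite combination of integer shifts, with coefficients $\alpha_l$ summing to one. Put $\theta_k=\sum_l\alpha_l\mu\{(k+l)/K\}$. Taylor's formula gives, uniformly in $\zeta$ and $k$,
$$\theta(\zeta)=\mu(\zeta/K)+O(K^{-p-1}+K^{-2m}),$$
$$K^{2m}(P\theta)_k=(-1)^m\sum_j\partial_j^{2m}\mu(k/K)+o(1).$$
By (4.4) and Proposition 4.2,
$$\sum_iw_i\theta(z_i)-\theta(z)=-u^TP\theta=-U^TP\theta+o_p(A_nh^{2m}).$$
Since $\sum_kU_k=\ell^{2m}$ and $\|\psi_\delta U\|_1\le CL^{2m}$, we have $-U^TP\theta=\beta(x)h^{2m}+o(h^{2m})$. Replacing $\theta(\zeta)$ by $\mu(\zeta/K)$ costs $O_p\{A_n(K^{-p-1}+K^{-2m})\}$, and $K^{-2m}=o(h^{2m})$. ∎

*Proof of Proposition 3.1:* After Propositions 4.1 and 5.1, only the kernel approximation remains. Put $U_n(\zeta)=\ell^{d-2m}U(z+\ell\zeta)$. By Lemma 9.3, $U_n\to H$ away from the origin, and for $d<4m$ the $U_n$ are dominated by a square integrable function. Hence $U_n\to H$ in $L^2$. Also $\tau\ell^{2m-d}=\{nf(x)h_x^d\}^{-1}$. So the expected squared distance between $w^*$ and the stated weights is at most $C(nh^d)^{-1}\int(U_n-H)^2$. Now apply Proposition 4.2. ∎

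Conditioning on the design shows that $\sum_i(w_i-w_i^*)\sigma(x_i)\epsilon_i=o_p(a_n)$. Under Condition 5 it follows that
$$\hat\mu(x)-\mu(x)=\beta(x)h^{2m}+\sum_iw_i^*\sigma(x_i)\epsilon_i+o_p(a_n). \tag{5.1}$$
If $d\ge4m$, then $A_n\to\infty$ and the first term is $o(a_n)$.

The summands in (5.1) are i.i.d. Their sum divided by $a_n$ has characteristic function $\{1+\Psi_n(s)/n\}^n$, where
$$\Psi_n(s)=\nu\int_{[0,K]^d}\Big[\phi\Big\{\frac{s\,\sigma(\zeta/K)t(\zeta)U(\zeta)}{a_n}\Big\}-1\Big]f(\zeta/K)\,d\zeta. \tag{5.2}$$
We use $|\phi(a)-1|\le\min(2,a^2/2)$, and $\phi(a)-1\sim-a^2/2$ as $a\to0$. We also use *periodic averaging*: uniformly bounded periodic functions whose periods tend to zero may be replaced by their means when integrated against a fixed integrable function, with error $o(1)$. This follows by approximating that function by step functions. Since $1\le\kappa\le C$, we may assume that $\kappa$ converges.

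### 5.2 The Case $d<4m$

*Proof of Theorem 3.1:* Substitute $z+\ell\zeta$ for $\zeta$ in (5.2). The argument of $\phi$ is $O\{(nh^d)^{-1/2}|U_n(\zeta)|\}$. Dominated convergence and periodic averaging of $(t/\tau)^2$ give
$$\Psi_n(s)=-\frac{s^2}2\,\kappa\,\sigma^2(x)f(x)^{d/(2m)-1}\int H^2+o(1).$$
By Plancherel's identity and $(1+a)^{-2}=\int_0^\infty Te^{-T(1+a)}dT$,
$$\int H^2=\gamma\int_0^\infty T^{1-d/(2m)}e^{-T}dT=\gamma\,\Gamma\{2-d/(2m)\}. \qquad ∎$$

### 5.3 The Case $d=4m$

*Proof of Theorem 3.2(a):* Here $a_n^2=\nu\tau^2\log\Xi$ and $|U(\zeta)|\le C(1+|\zeta-z|)^{-d/2}$.

The region $|\zeta-z|\le s_0$ contributes $o(1)$ to (5.2). If $\nu\ge1$, its contribution is $O(1/\log\Xi)$. If $\nu<1$, it is at most $C\int_{|\zeta|\le1}\min(1,|\zeta|^{-d}/\log\Xi)\,d\zeta$.

Outside this region the argument of $\phi$ is uniformly $O\{(\log\Xi)^{-1/2}\}$. Hence
$$\Psi_n(s)=-\frac{s^2+o(1)}{2\log\Xi}\int_{|\zeta-z|>s_0}(\sigma^2f)(\zeta/K)\,\frac{t(\zeta)^2}{\tau^2}\,U(\zeta)^2d\zeta+o(1).$$
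Split this integral into dyadic shells around $z$. Choose $A\to\infty$ with $\log A=o(\log\Xi)$. By Lemma 9.3(a), the shells with radius outside $[As_0,L/A]$ contribute $O(\log A)$ in total. By Lemma 9.3(c) and periodic averaging, each remaining shell contributes $\kappa\sigma^2(x)f(x)c_\Phi+o(1)$, uniformly, where $c_\Phi=\int_{1<|\zeta|\le2}\Phi^2$. There are $\{1+o(1)\}\log\Xi/\log2$ such shells.

It remains to evaluate $c_\Phi$. The same decomposition shows that the sum of squares of the kernel of $G_L$ is asymptotic to $c_\Phi\log L/\log2$. By Parseval's identity and (9.2), that sum equals
$$(2\pi)^{-d}\int_{[-\pi,\pi]^d}(\Omega+L^{-2m})^{-2}d\xi\sim2m\gamma\log L .$$
Thus $c_\Phi=2m\gamma\log2$. ∎

### 5.4 The Case $d>4m$

*Proof of Theorem 3.2(b) and (c):* Here $\tau=L^{-2m}/\nu\to0$, so $\lambda\to\infty$ and $\lambda t\to1$ uniformly. After translation by the integer part of $z$, the function $U(\zeta)$ converges to $G(z_0,\zeta)$. It is dominated by $C(1+|\zeta|)^{2m-d}$, which is square integrable. In (b), $a_n\sim\nu^{1/2}/\lambda$. In (c), $a_n\asymp1/\lambda$, and we normalize by $1/\lambda$ instead. Dominated convergence in (5.2) gives both limits. The law in (c) has a nonzero Lévy measure, so it is not normal. ∎

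*Proof of Theorem 3.2(d):* Now $\nu s_0^d=1$ and $a_n=\tau s_0^{2m-d}$. Substitute $z+s_0\zeta$ for $\zeta$ in (5.2). By Lemma 9.3, $s_0^{d-2m}U(z+s_0\zeta)\to\Phi(\zeta)$ for $\zeta\ne0$. The integrand is dominated by $C\min(1,|\zeta|^{4m-2d})$, which is integrable. Also $t/\tau\to t^*$ uniformly.

Periodic averaging, applied on small boxes where $\Phi$ is nearly constant, shows that $\Psi_n$ converges to the stated exponent $\Psi$. Homogeneity of $\Phi$ gives $\Psi(as)=a^{d/(d-2m)}\Psi(s)$ for $a>0$, so the limit is stable. It is nondegenerate because neither $\Phi$ nor $\epsilon_1$ vanishes identically. ∎

## 6. The Number of Knots

We now fix the nominal bandwidth (1.2) at its optimal order and let $K$ vary.

**Theorem 6.1.** *Let $d<4m$ and assume Conditions 1 and 2. Suppose that $h_0=c_1n^{-1/(4m+d)}$, $Kh_0\ge(\log n)^2$ and $K^{p+1}h_0^{2m}\to\infty$. Put $Z_n=n^{2m/(4m+d)}\{\hat\mu(x)-\mu(x)\}$ and*
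$$\varrho_n=\frac1{nh_0^{2m}}\times\begin{cases}0,&d<2m,\\ \log K,&d=2m,\\ K^{d-2m},&d>2m.\end{cases}$$

*(a) If $\varrho_n\to0$, then $Z_n\Rightarrow N\{c_1^{2m}\beta(x),\,c_1^{-d}V(x)\}$.*

*(b) If $\varrho_n$ has a finite positive limit, then $\lambda\tau\to\vartheta\in(0,1)$, $\kappa$ has a limit $\kappa_0$, and*
$$Z_n\Rightarrow N\{\vartheta^{-1}c_1^{2m}\beta(x),\ \kappa_0\vartheta^{d/(2m)}c_1^{-d}V(x)\}.$$
*This law differs from the one in (a).*

*(c) If $\varrho_n\to\infty$, Conditions 3 and 4 hold, and $\beta(x)\ne0$, then $|Z_n|\to\infty$ in probability.*

*Proof of Theorem 6.1:* If $d>2m$, then $\lambda=1/\varrho_n$. If $d=2m$, then $g/\lambda=\gamma d\varrho_n+o(1)$. So $\lambda t$ converges uniformly to one in (a), to a function with values in $(0,1)$ in (b), and to zero in (c).

Recall that $h^{2m}=h_0^{2m}/(\lambda\tau)$. In (a) and (b), Conditions 3–5 hold and Theorem 3.1 applies. The variance in (b) is smaller than in (a), because
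$$\kappa_0\vartheta^{d/(2m)}\le\kappa_0\vartheta=\lim\frac{\int_{[0,1]^d}(\lambda t)^2}{\int_{[0,1]^d}\lambda t}<1 .$$
In (c), $h/h_0\to\infty$, and Proposition 3.1 gives $\hat\mu(x)-\mu(x)=\{\beta(x)+o_p(1)\}h^{2m}$. ∎

**Remark 6.1.** For $d<2m$, part (a) places no upper limit on $K$. For $2m\le d<4m$, the condition $\varrho_n\to0$ is the sharp upper limit. For $d\ge4m$ the knots matter even when $K^d=o(n)$. For example, take $p\ge2m-1$, the same $h_0$, and $K\sim n^a$ with $1/(4m+d)<a<1/d$. By Theorem 3.2, the exponent $a$ affects the asymptotic variance if $d=4m$, and the rate of convergence if $d>4m$.

The knots can also supply all of the smoothing.

**Theorem 6.2.** *Let $2m\le d<4m$ and $p\ge m-1$, and assume Conditions 1 and 2. Let $\lambda\to0$, and choose $K$ so that $h\sim c_1n^{-1/(4m+d)}$ in (3.1).*

*(a) If $\lambda\ge1/(Kh)$, the conclusion of Theorem 3.1 holds, so $\hat\mu(x)$ attains the optimal rate. At the same time, $n^{-1}\sum_i\{y_i-\hat\mu(x_i)\}^2\to0$ in probability.*

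*(b) If $d<(\sqrt{17}-1)m$, and in particular if $d\le3m$, the same holds with $\lambda=0$. In that case $\hat\mu(x_i)=y_i$ for every $i$, with probability tending to one.*

*Proof of Theorem 6.2:* By (3.1), $\log K\asymp n^{2/3}$ if $d=2m$. Otherwise
$$K\asymp n^{(2m+d)/\{(4m+d)(d-2m)\}}.$$
Condition 3 is immediate. Condition 5 follows from $p+1\ge m$ and $2m+d>3(d-2m)$. Condition 4 is assumed in (a). In (b) it holds because $d(2m+d)>2(4m+d)(d-2m)$ in the stated range, so that $K^d\ge n^{2+\delta_0}$. Theorem 3.1 therefore applies.

For the residuals, note that $\lambda\tau\to0$, and compare $\hat\theta$ with $\sum_{\rm isolated}y_i\chi_i$ in (1.1). By (4.6), the residual sum of squares is at most
$$\sum_{\text{not isolated}}y_i^2+C\lambda\tau\sum_iy_i^2 .$$
Its expectation is $O\{n(\nu L^{d\delta_1}+\lambda\tau)\}=o(n)$. ∎

## 7. Examples

**Example 7.1.** The usual bivariate P-spline has $d=m=2$ and $p=3$. Here $h=h_0$ and $\kappa=1$. Suppose $h_0=c_1n^{-1/10}$ and $Kh_0\ge(\log n)^2$. However fast $K$ grows, $n^{2/5}\{\hat\mu(x)-\mu(x)\}$ has the normal limit with mean and variance
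$$-\frac{c_1^4}{f(x)}(\partial_1^4+\partial_2^4)\mu(x),\qquad \frac{\Gamma(5/4)^2}{2\pi^{3/2}}\,\frac{\sigma^2(x)}{c_1^2f(x)^{1/2}} .$$

**Example 7.2.** With first differences in the plane, $d=2m=2$. When $K^2>n$, formula (3.1) reads
$$nh^2=\lambda+\frac1{4\pi}\log\frac{K^2}n .$$
Doubling $K$ has the same first-order effect as adding $(\log2)/(2\pi)$ to $\lambda$.

**Example 7.3.** Take $d=3$, $m=1$, $p=0$ and $\lambda=0$. The fit equals $y_i$ on the cell containing $x_i$, and is discrete harmonic on the other cells. Here $g\approx0.2527$ is the Green function of the lattice Laplacian at the origin, $h^2=gK/n$, and $H(\zeta)=e^{-\|\zeta\|}/(4\pi\|\zeta\|)$. For $K\sim n^{5/7}$,
$$n^{2/7}\{\hat\mu(x)-\mu(x)\}\Rightarrow N\Big\{\frac{g\,\nabla^2\mu(x)}{f(x)},\ \frac{\sigma^2(x)f(x)^{1/2}}{8\pi g^{3/2}}\Big\}.$$
Harmonic interpolation of noisy data thus attains the optimal rate for twice differentiable functions.

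## 8. Discussion

The two critical dimensions reflect the singularity of $H$ at the origin. The kernel is bounded exactly when $d<2m$. In higher dimensions the knots cut off its singularity, and the quantity $g$ is added to $\lambda$. The kernel is square integrable exactly when $d<4m$. For $d>4m$, the observations closest to $x$ determine the limit.

The degree can also matter. If $d>2m$ and $\lambda$ is bounded, $p$ enters the limit through $\tau$ and $\kappa$. The factor $\kappa\ge1$ is the variance inflation caused by weights that depend on the position of an observation within its knot cell. It equals one for $p=0$ and tends to one as $\lambda\to\infty$.

Our results concern interior points and nonrandom $K$ and $\lambda$, common to all coordinates. They do not cover penalties smaller than Condition 4 allows. For $d\ge4m$ we have shown that the bias is negligible under Condition 5, but have not identified its leading term.

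## 9. Some Lemmas

For a box $Q\subset\mathbb Z^d$, let $\|\cdot\|_Q$ and $J_Q(\theta)=\theta^TP_Q\theta$ involve only entries and differences within $Q$. Let $\Pi$ be the space of polynomials of degree less than $m$ in each coordinate.

**Lemma 9.1.** *Suppose every side of $Q$ has between $s$ and $(p+3)s$ points, where $s\ge1$. Then:*

*(a) $\min_{\pi\in\Pi}\|\theta-\pi\|_Q^2\le Cs^{2m}J_Q(\theta)$;*

*(b) $\|\Delta_j^l\theta\|_Q^2\le Cs^{2(m-l)}\{J_Q(\theta)+s^{-2m}\|\theta\|_Q^2\}$ for $0\le l\le m$;*

*(c) $\max_{k\in Q}\theta_k^2\le C\{M(s)J_Q(\theta)+s^{-d}\|\theta\|_Q^2\}$.*

*Proof of Lemma 9.1:* First let $d=1$. Let $\pi$ interpolate $\theta$ at the first $m$ points, or at all points if there are fewer. Repeated summation gives
$$\|\Delta^l(\theta-\pi)\|_Q^2\le Cs^{2(m-l)}J_Q(\theta),\qquad \max_Q(\theta-\pi)^2\le Cs^{2m-1}J_Q(\theta).$$
Polynomials in $\Pi$ satisfy $\|\Delta^l\pi\|_Q\le Cs^{-l}\|\pi\|_Q$ and $\max_Q\pi^2\le Cs^{-1}\|\pi\|_Q^2$. All three statements follow.

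For general $d$, (b) follows by summing over lines. For (a), let $\Pi_j$ be the orthogonal projection onto arrays that are polynomials of degree less than $m$ in coordinate $j$. These projections commute, so $1-\Pi_1\cdots\Pi_d\le\sum_j(1-\Pi_j)$, and the univariate result applies to each term.

For (c), let $P_1$ be the univariate penalty matrix on a side of $Q$. The univariate case of (c), applied on $j\le s$ consecutive points, shows that the diagonal entries of $(1+j^{2m}P_1)^{-1}$ are at most $C/j$. Since $e^{-TP_1}\le(1+j^{2m}P_1)^{-1}$ for $T\ge j^{2m}$, and $e^{-TP_Q}$ is a Kronecker product of such matrices,
$$(e^{-TP_Q})_{kk}\le C(1+T)^{-d/(2m)},\qquad 0\le T\le2s^{2m}.$$
Put $T_0=s^{2m}$ and write $\theta=e^{-T_0P_Q}\theta+(1-e^{-T_0P_Q})\theta$. The Cauchy–Schwarz inequality and $(1-e^{-T_0a})^2/a\le\int_0^{T_0}e^{-Ta}dT$ give
$$\theta_k^2\le2(e^{-2T_0P_Q})_{kk}\|\theta\|_Q^2+2J_Q(\theta)\int_0^{T_0}(e^{-TP_Q})_{kk}\,dT .$$
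This proves (c). ∎

**Lemma 9.2.** *With probability tending to one, every array $\theta$ on $I$ satisfies*

*(a) $L^{-2m}\|\theta\|^2\le C\{J(\theta)+\tau\|B\theta\|^2\}$;*

*(b) $\tau\sum_i\{\sum_kb_k(z_i)|\theta_k|\}^2\le C(\log n)\|\theta\|_E^2$.*

*Proof of Lemma 9.2:* Let $f_0=\min f$, let $A$ be a large constant, and put $s_1=\lceil As_0\rceil$. Partition $[0,K]^d$ into blocks with integer sides between $AL$ and $3AL$. Partition each block into sub-blocks with integer sides between $s_1$ and $2s_1$. There are at most $n$ sub-blocks in total. To each block or sub-block attach the box of indices of the B-splines that do not vanish on it. At each of the two levels these boxes have bounded overlap.

Since $\nu s_1^d\ge A^d$, Chernoff's inequality shows that, with probability tending to one, every sub-block has at most $C\nu s_1^d\log n$ observations. Apply Lemma 9.1(c) to each sub-block and sum. With (4.1) and (4.2), this gives (b).

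Call a sub-block *rich* if it has at least $f_0\nu s_1^d/2$ observations. Suppose that a block has $N$ sub-blocks, of which fewer than half are rich. Then some union of $\lceil N/2\rceil$ of them has less than half its expected number of observations. For large $A$, this has probability at most
$$2^N\exp(-f_0\nu s_1^dN/16)\le\exp(-cA^dnh^d)\le n^{-2}.$$
We may therefore assume that at least half the sub-blocks of every block are rich. Select exactly $\lceil f_0\nu s_1^d/2\rceil$ observations from each rich sub-block.

Fix a block with index box $Q$, and take $\pi$ from Lemma 9.1(a). Applying Lemma 9.1(c) to $\theta-\pi$ on its sub-blocks gives
$$\sum_{\rm selected}\{B(\theta-\pi)\}_i^2\le C\nu s_1^d\{M(s_1)+s_1^{-d}L^{2m}\}J_Q(\theta)\le C\tau^{-1}J_Q(\theta).$$

By scaling and compactness in $\Pi$, we have $|\pi|\ge c\max_Q|\pi|$ outside a subset of the block of relative volume $2^{-d-2}$. The rich sub-blocks have relative volume at least $2^{-d-1}$. Since $s_1/L\to0$, the oscillation of $\pi$ over a sub-block and its index box is $o(\max_Q|\pi|)$, uniformly in $\pi$. Hence at least $c\nu L^d$ selected observations satisfy $|(B\pi)_i|\ge c\max_Q|\pi|$. It follows that
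$$\nu\|\pi\|_Q^2\le C\sum_{\rm selected}(B\pi)_i^2\le C\sum_{\rm selected}(B\theta)_i^2+C\tau^{-1}J_Q(\theta).$$
Multiply by $\tau$, use Lemma 9.1(a) again, and sum over blocks to obtain (a). ∎

**Lemma 9.3.** *Let $G_{R,k}$, $k\in\mathbb Z^d$, be the convolution kernel of $G_R$, where $R\ge1$.*

*(a) For all $k$,*
$$|G_{R,k}|\le Ce^{-c|k|/R}\times\begin{cases}R^{2m-d},&d<2m,\\ \log\{2+R/(1+|k|)\},&d=2m,\\ (1+|k|)^{2m-d},&d>2m.\end{cases}$$

*(b) If $|k|\ge R$ and $0\le l\le2m$, then $|\Delta_j^lG_{R,k}|\le CR^{2m-d-l}e^{-c|k|/R}$.*

*(c) If $R\to\infty$ and $k/R\to\zeta\ne0$, then $R^{d-2m}G_{R,k}\to H(\zeta)$. If $d>2m$, $s\to\infty$, $s/R\to0$ and $k/s\to\zeta\ne0$, then $s^{d-2m}G_{R,k}\to\Phi(\zeta)$.*

*Proof of Lemma 9.3:* For $|\eta|\le2$ we have $2\sin\{(\xi_j+\imath\eta_j)/2\}=2\sin(\xi_j/2)+O(|\eta|)$. The binomial formula and Young's inequality give
$$|\Omega(\xi+\imath\eta)-\Omega(\xi)|\le\tfrac12\Omega(\xi)+C|\eta|^{2m}. \tag{9.1}$$
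Write $G_{R,k}=\int_0^\infty e^{-T/R^{2m}}\Theta_{T,k}\,dT$, where
$$\Theta_{T,k}=(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{-T\Omega(\xi)+\imath k\cdot\xi}\,d\xi .$$
Put $a=(1+T)^{1/(2m)}$. In a coordinate with $|k_j|=|k|$, shift the contour by $\imath(1/a+c/R)\operatorname{sign}k_j$, with $c$ small. Periodicity, (9.1) and $\Omega(\xi)\asymp|\xi|^{2m}$ give, for differences in any coordinate,
$$|\Delta^l\Theta_{T,k}|\le Ca^{-d}\Big(\frac1a+\frac1R\Big)^l\exp\Big(-\frac{|k|}a-\frac{c|k|}R+\frac T{2R^{2m}}\Big).$$
Therefore
$$|\Delta^lG_{R,k}|\le Ce^{-c|k|/R}\int_1^\infty a^{2m-d-1}\Big(\frac1a+\frac1R\Big)^l e^{-|k|/a-(a/R)^{2m}/2}\,da ,$$
which yields (a) and (b).

If $s\to\infty$ and $k/s\to\zeta$, rescaling the Fourier integral gives $s^d\Theta_{s^{2m}T,k}\to\Theta_T(\zeta)$. Part (c) follows by dominated convergence in $T$, using the bound on $\Theta_{T,k}$ and taking $s=R$ for the first statement. ∎

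**Lemma 9.4.** *For $R=L/\log n$,*
$$\tau\sup_\zeta|G_R(\zeta,\zeta)-g(\zeta)|\to0,\qquad \tau\int_{[-\pi,\pi]^d}\frac{d\xi}{(\Omega+L^{-2m})(1+R^{2m}\Omega)^2}\to0 .$$

*Proof of Lemma 9.4:* Let $\hat b$ be the Fourier transform of $b(\zeta)$. Then
$$G_R(\zeta,\zeta)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\frac{|\hat b(\xi)|^2}{\Omega(\xi)+R^{-2m}}\,d\xi .$$
Uniformly in $\zeta$, we have $|\hat b|\le1$ and $|\hat b(\xi)|^2=1+O(|\xi|)$. Moreover, $\Omega(\xi)=\{1+O(|\xi|^2)\}\sum_j\xi_j^{2m}$, and
$$(2\pi)^{-d}\operatorname{vol}\Big\{\xi:\sum_j\xi_j^{2m}\le a\Big\}=\frac{\gamma\,a^{d/(2m)}}{\Gamma\{1+d/(2m)\}}. \tag{9.2}$$

If $d<2m$, both expressions in the lemma are $O(\tau L^{2m-d})=O\{(nh^d)^{-1}\}$.

If $d>2m$, then $1/\Omega$ is integrable, $\tau\le C$ and $R\to\infty$. Dominated convergence gives both limits.

If $d=2m$, then (9.2) gives $G_R(\zeta,\zeta)=\gamma d\log R+O(1)$, while $g=\gamma d\log s_0$. Their difference is $O(\log\Xi+\log\log n)$. The integral in the lemma is $O\{\log(L/R)\}=O(\log\log n)$. Both limits follow because $\tau^{-1}=nh^d\ge\max(\Xi^d,c\log n)$. ∎
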